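# A short proof of the solvability conditions for state-to-output decoupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-to-output decoupling asks for a real state feedback under which each closed-loop mode is either hidden or visible in a single output. Garone, Ntogramatzidis and Padula characterized the solvability of nine versions of this problem by inequalities on the dimensions of subspaces. We derive their conditions from one theorem, whose proof consists of two short determinant arguments and assumes no result from combinatorics. The hypotheses are theirs: the system is right invertible and stabilizable, it has no invariant zero at the steady-state frequency, its minimum-phase zeros are semisimple, and the closed loop is required to be diagonalizable. Complex zeros are included. One of their conditions for complex zeros needs a correction, which we supply.

**Keywords:** state-to-output decoupling, eigenstructure assignment, geometric control, independent transversals.

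## 1 Introduction

In a system with several inputs, pole placement does not use all the freedom of state feedback. Moore [9] showed that what remains is a choice of eigenvectors, and that this choice governs the outputs in which each mode appears. Keeping one mode in each component of the tracking error leads to monotonic step responses, as studied in [11]. Garone, Ntogramatzidis and Padula [3] allowed any number of modes per output and called the resulting problem *state-to-output decoupling*. Their main result is a set of necessary and sufficient conditions for nine versions of it.

The proof in [3] reduces each version separately to a selection of independent eigenvectors. It then uses Rado's theorem on independent transversals [12] with several corollaries, and a defect form of that theorem. For complex eigenvectors it also uses a lemma of Kimura [6], together with an affine extension proved by case analysis. Rado's theorem is likewise the tool in recent work on common eigenvectors of switched systems with prescribed real eigenvalues [13].

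This paper gives a shorter proof, based on three observations.

1. Each of the nine problems only specifies, for each of the $n$ closed-loop modes, a set from which that mode may be taken. Allowing a mode to be hidden just enlarges its set. One theorem therefore covers all the problems, and no defect theorem is needed.
2. Conjugate symmetry can be ignored while the eigenvectors are selected. The complex line joining an admissible basis to its mirror image contains a self-conjugate admissible basis. This replaces Kimura's lemma and its extension.
3. The selection itself is settled by examining a minimal dependent set of generic vectors.

The devices behind the last two points are classical. The second adapts the usual proof that real matrices similar over $\mathbb C$ are similar over $\mathbb R$ [5, Section 1.3]. Combinations of a vector with the conjugate of its partner also occur in [3], following [6], where the pairs are repaired one at a time. The third is the method of indeterminates and generic points of Edmonds [2] and Lovász [7]; see also [8]. The contribution here is the resulting proof of the decoupling conditions. Apart from linear algebra, it imports only textbook facts on output-nulling subspaces, stated in Section 3.

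Theorem 1 is the general result. Theorems 2 and 3 deduce the conditions of [3] under Assumption 1 below. The only change concerns Problem 3C with complex zeros, where the condition printed in [3] is sufficient but not necessary (Example 1). All comparisons refer to the arXiv text of [3].

**Notation.** Spans and dimensions are taken over $\mathbb C$. Real subspaces are identified with their complexifications, which does not affect the dimension of a sum. The span of the empty set is $\{0\}$. The standard basis of $\mathbb C^p$ is $e_1,\dots,e_p$, and $e_0=0$. A bar denotes complex conjugation. Lists are counted with multiplicity.

## 2 Problem statements

Consider the real system

$$
\Sigma:\qquad \mathcal Dx=Ax+Bu,\qquad y=Cx+Du,
$$

with $n$ states, $m$ inputs and $p$ outputs, where $\mathcal D$ is the derivative or the forward shift. Let $\mathbb C_g$ be the open left half-plane or the open unit disc, respectively. Any self-conjugate open subset of it that meets the real axis would do as well. Put $\mathbb R_g=\mathbb C_g\cap\mathbb R$, and let $\lambda_\circ=0$ in continuous time and $\lambda_\circ=1$ in discrete time. The Rosenbrock matrix is

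$$
P(\lambda)=\begin{bmatrix}A-\lambda I&B\\ C&D\end{bmatrix},
$$

and $\mathcal Z$ is the finite set of invariant zeros, where its rank drops.

**Assumption 1.** $\Sigma$ is right invertible and stabilizable, and $\lambda_\circ\notin\mathcal Z$. Each zero in $\mathbb C_g$ has equal algebraic and geometric multiplicities.

These are the standing hypotheses of [3], and they hold throughout. In particular, $P(\lambda)$ is onto for $\lambda\notin\mathcal Z$.

Let $u=Fx+Gr$, with $r$ constant and the spectrum of $A+BF$ in $\mathbb C_g$. The static gain $D-(C+DF)(A+BF-\lambda_\circ I)^{-1}B$ is a Schur complement in $P(\lambda_\circ)\left[\begin{smallmatrix}I&0\\F&I\end{smallmatrix}\right]$, so it is onto. Take $G$ to be a right inverse of it. The deviation $\xi$ from equilibrium and the error $\epsilon=y-r$ then satisfy

$$
\mathcal D\xi=(A+BF)\xi,\qquad \epsilon=(C+DF)\xi .
$$

Thus tracking is automatic, and only $F$ has to be found.

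A *mode* is a pair $\omega=(i,\lambda)\in\{0,\dots,p\}\times\mathbb C_g$. It is *hidden* if $i=0$, and *visible in output $i$* otherwise. It is *real* if $\lambda$ is real, and its conjugate is $\bar\omega=(i,\bar\lambda)$. A family of modes $(\omega_s)$ is *self-conjugate* if there is an involution $s\mapsto s'$, fixing the indices of the real modes, such that $\omega_{s'}=\bar\omega_s$.

**Definition 1.** Let $\omega_s=(i_s,\lambda_s)$, $s=1,\dots,n$, be a self-conjugate family. A real matrix $F$ *achieves state-to-output decoupling with these modes* if $A+BF$ is diagonalizable with eigenvalues $\lambda_1,\dots,\lambda_n$, and

$$
\epsilon_i(t)=\sum_{s:\,i_s=i}\beta_s\,\xi(0)\,e^{\lambda_st},\qquad i=1,\dots,p, \tag{1}
$$

for every $\xi(0)$. Here the rows $\beta_s$, $i_s\neq0$, are linearly independent and satisfy $\beta_s(A+BF)=\lambda_s\beta_s$ and $\beta_{s'}=\bar\beta_s$. In discrete time, $\lambda_s^t$ replaces $e^{\lambda_st}$.

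**Remark 1.** This is Definition 1 of [3]. Independence of the $\beta_s$ means that the initial state can give the coefficients in (1) arbitrary self-conjugate values. If no eigenvalue is repeated within an output, (1) already forces the $\beta_s$ to be left eigenvectors, and the number of modes in $\epsilon_i$ is the dimension of the part of the closed loop observable from $\epsilon_i$. A repeated eigenvalue is counted once for each eigenvector, as in Remark 1 and the proofs of [3].

Fix non-negative integers $\nu_0,\nu_1,\dots,\nu_p$ with sum $n$. Each problem asks for a decoupling feedback with the stated property for $i=1,\dots,p$.

**Problem 1.** Exactly $\nu_i$ modes are visible in output $i$, and their eigenvalues lie outside $\mathcal Z$.

**Problem 2.** Exactly $\nu_i$ modes are visible in output $i$.

**Problem 3.** At most $\nu_i$ modes are visible in output $i$.

Each problem has three cases, according to which of the self-conjugate lists $\lambda_{i,1},\dots,\lambda_{i,\nu_i}\in\mathbb C_g$ are prescribed:

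- **(A)** the lists $i=0,\dots,p$;
- **(B)** the lists $i=1,\dots,p$;
- **(C)** none.

In Problems 1 and 2, a prescribed list $i$ gives the eigenvalues of the modes labelled $i$. In Problem 1 the prescribed lists with $i\ge1$ are taken to avoid $\mathcal Z$. In Problems 3A and 3B, the eigenvalues visible in output $i$ must form a sublist of list $i$. In Problem 3A, the lists together must also make up the closed-loop spectrum.

## 3 Geometric preliminaries

Let $\Sigma_0=\Sigma$, and for $i\ge1$ let $\Sigma_i$ be $\Sigma$ with output $i$ deleted. Write $P_i(\lambda)$ for its Rosenbrock matrix. For $i=0,\dots,p$, define

$$
\mathcal R_i(\lambda)=\Big\{v:\ P_i(\lambda)\begin{bmatrix}v\\w\end{bmatrix}=0\ \text{for some }w\Big\},
$$

$$
\widehat W_i(\lambda)=\Big\{v:\ P(\lambda)\begin{bmatrix}v\\w\end{bmatrix}=\begin{bmatrix}0\\e_i\end{bmatrix}\ \text{for some }w\Big\},\qquad
\mathcal W_i(\lambda)=\operatorname{span}\widehat W_i(\lambda).
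$$

Conjugation maps $\widehat W_i(\lambda)$ onto $\widehat W_i(\bar\lambda)$. The set $\widehat R_i(\lambda)$ of [3] consists of the non-zero real multiples of the elements of $\widehat W_i(\lambda)$, so it has the same span.

**Lemma 1.** *If $\widehat W_i(\lambda)\ne\varnothing$, and in particular if $i=0$ or $\lambda\notin\mathcal Z$, then $\mathcal R_i(\lambda)=\mathcal W_i(\lambda)$. Otherwise $\mathcal R_i(\lambda)=\mathcal W_0(\lambda)$. In both cases, $\mathcal R_i(\lambda)=\mathcal W_0(\lambda)+\mathcal W_i(\lambda)$.*

*Proof.* The case $i=0$ is trivial. For $i\ge1$, the deleted row is a linear form on $\ker P_i(\lambda)$. If this form is non-zero, the vectors on which it equals $1$ span the kernel. If it is zero, then $\widehat W_i(\lambda)=\varnothing$ and $\ker P_i(\lambda)=\ker P(\lambda)$. The last claim follows from $\mathcal W_0(\lambda)\subseteq\mathcal R_i(\lambda)$. ∎

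We use the following standard facts [1], [14, Chapter 7]. Let $\mathcal V^\star$ be the largest output-nulling subspace of a system $(A,B,C,D)$. Let $F$ be a friend of it, so that $(A+BF)\mathcal V^\star\subseteq\mathcal V^\star\subseteq\ker(C+DF)$.

- The reachability subspace $\mathcal R^\star\subseteq\mathcal V^\star$ is the smallest $(A+BF)$-invariant subspace containing $\mathcal V^\star\cap B\ker D$. The spectrum on it can be assigned freely by the choice of friend.
- The map induced by $A+BF$ on $\mathcal V^\star/\mathcal R^\star$ has the same non-trivial invariant factors as the Rosenbrock matrix.
- The largest output-nulling stabilizability subspace $\mathcal V_g^\star$ is the preimage in $\mathcal V^\star$ of the spectral subspace of that map belonging to $\mathbb C_g$.

We write $\mathcal R_i^\star$ and $\mathcal V_{g,i}^\star$ for these subspaces of $\Sigma_i$, and $\mathcal V_g^\star=\mathcal V_{g,0}^\star$. The next lemma is essentially due to Moore and Laub [10]. Its proof is included for completeness.

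**Lemma 2.** *For $i=0,\dots,p$,*

$$
\sum_{\lambda\in\mathbb R_g\setminus\mathcal Z}\mathcal R_i(\lambda)=\sum_{\lambda\in\mathbb C_g\setminus\mathcal Z}\mathcal R_i(\lambda)=\mathcal R_i^\star,
\qquad
\sum_{\lambda\in\mathbb C_g}\mathcal R_i(\lambda)=\mathcal V_{g,i}^\star .
$$

*Proof.* By the Smith form, $PQ=\psi I$ has a polynomial solution $Q$ exactly when the last invariant factor of $P$ divides $\psi$. Deleting a row of $P$ and the matching column of $Q$ shows that the last invariant factor of $P_i$ divides that of $P$. Hence the zeros of $\Sigma_i$ lie in $\mathcal Z$, and those in $\mathbb C_g$ are semisimple.

Now work in $\Sigma_i$, omitting the index on its matrices and on the starred subspaces. Choose a friend $F$ whose eigenvalues on $\mathcal R^\star$ are distinct and lie in $\mathbb R_g\setminus\mathcal Z$. Then $A+BF$ is diagonalizable on $\mathcal R^\star$ and on $\mathcal V_g^\star$, and its eigenvectors there belong to the corresponding spaces $\mathcal R_i(\lambda)$. So each sum contains the starred subspace.

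Conversely, let $v\in\mathcal R_i(\lambda)$, with associated input $w$. Its real and imaginary parts span an output-nulling subspace, so $v\in\mathcal V^\star$. Therefore

$$
(A+BF-\lambda I)v=B(Fv-w)\in\mathcal V^\star\cap B\ker D\subseteq\mathcal R^\star .
$$

The class of $v$ in $\mathcal V^\star/\mathcal R^\star$ is thus zero or an eigenvector for $\lambda$. It follows that $v\in\mathcal R^\star$ if $\lambda\notin\mathcal Z$, and that $v\in\mathcal V_g^\star$ if $\lambda\in\mathbb C_g$. ∎

By Lemmas 1 and 2, non-real eigenvalues that are not zeros contribute nothing new:

$$
\mathcal W_i(\lambda)\subseteq\sum_{\mu\in\mathbb R_g\setminus\mathcal Z}\mathcal W_i(\mu)\qquad\text{for }\lambda\in\mathbb C_g\setminus\mathcal Z. \tag{2}
$$

### 3.1 Preliminaries in combinatorial linear algebra

We say that subspaces $\mathcal S_1,\dots,\mathcal S_n$ of $\mathbb C^n$ satisfy (R) if

$$
\dim\sum_{s\in S}\mathcal S_s\ \ge\ \operatorname{card}S\qquad\text{for every }S\subseteq\{1,\dots,n\}. \tag{R}
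$$

The following lemma is the linear case of Rado's theorem [12].

**Lemma 3.** *Let $X_1,\dots,X_n\subseteq\mathbb C^n$. There is a basis with $v_s\in X_s$ for all $s$ if and only if the spans $\mathcal S_s=\operatorname{span}X_s$ satisfy (R).*

*Proof.* Necessity is clear. For sufficiency, take a basis $(x_{s,k})_k$ of $\mathcal S_s$ inside $X_s$, and put $u_s=\sum_k t_{s,k}x_{s,k}$. Fix $t$ at which every minor of $[u_1\ \cdots\ u_n]$ that is not the zero polynomial is non-zero. A set of columns that is dependent at this $t$ is then dependent at every $t$.

Suppose that $(u_s)_{s\in S}$ is a minimal dependent set. Its span $\mathcal H$ has dimension $\operatorname{card}S-1$. For each $s\in S$, the other columns of the set form a basis of $\mathcal H$, and the set stays dependent when $u_s$ is replaced by any vector of $\mathcal S_s$. Hence $\mathcal S_s\subseteq\mathcal H$ for all $s\in S$, which contradicts (R).

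So $\det[u_1\ \cdots\ u_n]\ne0$. Expanding by multilinearity, some $\det[x_{1,k_1}\ \cdots\ x_{n,k_n}]$ is non-zero. ∎

## 4 Solution of the general problem

We first characterize decoupling with given modes. No conjugacy condition is placed on the basis in the following statement.

**Lemma 4.** *Let $\omega_s=(i_s,\lambda_s)$, $s=1,\dots,n$, be self-conjugate. Some real $F$ achieves decoupling with these modes if and only if $\mathbb C^n$ has a basis with $v_s\in\widehat W_{i_s}(\lambda_s)$ for all $s$.*

*Proof.* Let $F$ be given. Since $A+BF$ is diagonalizable, the rows $\beta_s$ extend to a basis of left eigenvectors, the added rows carrying the eigenvalues of the hidden modes. Let $(v_s)$ be the dual basis. By (1) at $t=0$, row $i$ of $C+DF$ is $\sum_{s:\,i_s=i}\beta_s$. Hence

$$
(A+BF)v_s=\lambda_sv_s,\qquad (C+DF)v_s=e_{i_s}, \tag{3}
$$

and $v_s\in\widehat W_{i_s}(\lambda_s)$ with input $Fv_s$.

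Conversely, given the basis, choose $\zeta_s=\left[\begin{smallmatrix}v_s\\w_s\end{smallmatrix}\right]$ such that

$$
P(\lambda_s)\,\zeta_s=\begin{bmatrix}0\\e_{i_s}\end{bmatrix}. \tag{4}
$$

The vector $\bar\zeta_{s'}$ solves the same equation. So, for every $\theta\in\mathbb C$, does

$$
\zeta_s(\theta)=\theta\,\zeta_s+(1-\theta)\,\bar\zeta_{s'} . \tag{5}
$$

The determinant of the state parts $v_1(\theta),\dots,v_n(\theta)$ is a polynomial in $\theta$ that is non-zero at $\theta=1$. It is therefore non-zero at some point of the line $\operatorname{Re}\theta=\tfrac12$. At that point $1-\theta=\bar\theta$, so that $\zeta_{s'}(\theta)=\overline{\zeta_s(\theta)}$. Replace $\zeta_s$ by $\zeta_s(\theta)$ and set

$$
F=[w_1\ \cdots\ w_n]\,[v_1\ \cdots\ v_n]^{-1}. \tag{6}
$$

Conjugation permutes the columns of both matrices in the same way, so $F$ is real. Equation (4) becomes (3). The rows $\beta_s$ of $[v_1\ \cdots\ v_n]^{-1}$ are independent left eigenvectors with $\beta_{s'}=\bar\beta_s$, and writing $\xi(0)=\sum_s(\beta_s\xi(0))\,v_s$ gives (1). ∎

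For a set $\Omega$ of modes, put

$$
\mathcal S(\Omega)=\sum_{(i,\lambda)\in\Omega}\mathcal W_i(\lambda).
$$

Call $\Omega_1,\dots,\Omega_n$ *balanced* if modes can be discarded, without changing any $\mathcal S(\Omega_s)$, so that:

- each set consists either of real modes or of a single non-real mode;
- these single non-real modes form a self-conjugate family.

**Theorem 1.** *If a real feedback achieves decoupling with modes $\omega_s\in\Omega_s$, $s=1,\dots,n$, then $\mathcal S(\Omega_1),\dots,\mathcal S(\Omega_n)$ satisfy (R). If the sets are balanced, the converse holds.*

*Proof.* A decoupling feedback gives, by Lemma 4, a basis with $v_s\in\mathcal S(\Omega_s)$, and (R) follows.

For the converse, discard modes as above and apply Lemma 3 to $X_s=\bigcup_{(i,\lambda)\in\Omega_s}\widehat W_i(\lambda)$. This gives modes $(i_s,\lambda_s)\in\Omega_s$ and a basis with $v_s\in\widehat W_{i_s}(\lambda_s)$. The modes are self-conjugate, so Lemma 4 applies. ∎

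The same argument describes all the solutions.

**Corollary 1.** *Fix modes with which decoupling is achievable. Consider the real affine space of tuples $(\zeta_s)$ that satisfy (4) and $\zeta_{s'}=\bar\zeta_s$. For almost every tuple, (6) is defined and achieves decoupling with these modes. Every feedback that does so arises in this way.*

*Proof.* By the proof of Lemma 4, the polynomial $\det[v_1\ \cdots\ v_n]$ does not vanish identically on this space, and (6) works wherever it is non-zero. Given a solution $F$, apply (5) to the basis in (3) with $w_s=Fv_s$. Since $F$ is real, the relation $w_s=Fv_s$ is preserved, and (6) returns $F$. ∎

## 5 Solution of Problems 1–3

Let $N=\{(i,j):0\le i\le p,\ 1\le j\le\nu_i\}$, and let $N_+$ be the part of $N$ with $i\ge1$. Define

$$
\mathcal L_i=\sum_{\lambda\in\mathbb C_g}\mathcal W_i(\lambda)=\mathcal R_i^\star+\sum_{z\in\mathcal Z\cap\mathbb C_g}\mathcal W_i(z).
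$$

**Theorem 2.** *The conditions below are necessary for solvability. In case (A) they are sufficient. In cases (B) and (C) they are sufficient provided that the zeros in $\mathbb C_g$ and the prescribed eigenvalues are real.*

**(A)** *For Problems 1A and 3A: for all $S\subseteq N$,*

$$
\dim\sum_{(i,j)\in S}\mathcal R_i(\lambda_{i,j})\ge\operatorname{card}S .
$$

*For Problem 2A: the same, with $\mathcal W_i$ in place of $\mathcal R_i$.*

**(B)** *For Problem 1B: for all $S\subseteq N_+$,*

$$
\dim\sum_{(i,j)\in S}\mathcal R_i(\lambda_{i,j})\ge\operatorname{card}S,\qquad
\dim\Big(\mathcal V_g^\star+\sum_{(i,j)\in S}\mathcal R_i(\lambda_{i,j})\Big)\ge\nu_0+\operatorname{card}S .
$$

*For Problem 2B: the same, with $\mathcal W_i$ in place of $\mathcal R_i$. For Problem 3B: only the second inequality, with $\mathcal R_i$.*

**(C)** *For Problem 1C: for all $J\subseteq\{1,\dots,p\}$,*

$$
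\dim\sum_{i\in J}\mathcal R_i^\star\ge\sum_{i\in J}\nu_i,\qquad
\dim\Big(\mathcal V_g^\star+\sum_{i\in J}\mathcal R_i^\star\Big)\ge\nu_0+\sum_{i\in J}\nu_i .
$$

*For Problem 2C: the same, with $\mathcal L_i$ in place of $\mathcal R_i^\star$. For Problem 3C: only the second inequality, with $\mathcal V_{g,i}^\star$ in place of $\mathcal R_i^\star$.*

*Proof.* Let $H=\{0\}\times\mathbb C_g$ be the set of hidden modes. Each problem asks precisely for a decoupling feedback whose modes can be indexed by $N$ so that $\omega_{i,j}\in\Omega_{i,j}$, for the sets in the table. In Problem 3, the positions not used by visible modes are filled by hidden ones. The last column follows from Lemmas 1 and 2.

| Position | Problem | $\Omega_{i,j}$ | $\mathcal S(\Omega_{i,j})$ |
|---|---|---|---|
| $i=0$ | case (A) | $\{(0,\lambda_{0,j})\}$ | $\mathcal R_0(\lambda_{0,j})$ |
| $i=0$ | cases (B), (C) | $H$ | $\mathcal V_g^\star$ |
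| $i\ge1$ | 1A, 1B | $\{(i,\lambda_{i,j})\}$ | $\mathcal R_i(\lambda_{i,j})$ |
| $i\ge1$ | 1C | $\{i\}\times(\mathbb C_g\setminus\mathcal Z)$ | $\mathcal R_i^\star$ |
| $i\ge1$ | 2A, 2B | $\{(i,\lambda_{i,j})\}$ | $\mathcal W_i(\lambda_{i,j})$ |
| $i\ge1$ | 2C | $\{i\}\times\mathbb C_g$ | $\mathcal L_i$ |
| $i\ge1$ | 3A | $\{0,i\}\times\{\lambda_{i,j}\}$ | $\mathcal R_i(\lambda_{i,j})$ |
| $i\ge1$ | 3B | $H\cup\{(i,\lambda_{i,j})\}$ | $\mathcal V_g^\star+\mathcal R_i(\lambda_{i,j})$ |
| $i\ge1$ | 3C | $\{0,i\}\times\mathbb C_g$ | $\mathcal V_{g,i}^\star$ |

When a subspace is repeated, it is enough to test (R) on the sets containing all or none of its copies. In Problems 3B and 3C every subspace contains $\mathcal V_g^\star$, so the $\nu_0$ copies of $\mathcal V_g^\star$ may always be included. Thus (R) is equivalent to the stated conditions.

By Theorem 1, it remains to check that the sets are balanced. This is immediate in Problems 1A and 2A. In Problem 3A, keep $(i,\lambda_{i,j})$ if $\widehat W_i(\lambda_{i,j})\neq\varnothing$, and keep $(0,\lambda_{i,j})$ otherwise. The span is unchanged by Lemma 1, and conjugate eigenvalues receive the same label. In cases (B) and (C), under the stated proviso, (2) allows all non-real modes to be discarded. ∎

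## 6 The complex case

We now remove the proviso in cases (B) and (C). Let $z_1,\bar z_1,\dots,z_c,\bar z_c$ be the distinct non-real zeros in $\mathbb C_g$. By (2), these are the only non-real values in an unprescribed list that need to be tracked. As in [3], we specify how often each is used.

For $i=0,\dots,p$, let $\Omega_i(\lambda)$ be the set

- $\{(i,\lambda)\}$ in Problems 1 and 2, except that it is empty in Problem 1 when $i\ge1$ and $\lambda\in\mathcal Z$;
- $\{0,i\}\times\{\lambda\}$ in Problem 3.

Put $\mathcal U_i(\lambda)=\mathcal S(\Omega_i(\lambda))$. This is $\mathcal W_i(\lambda)$ in Problems 1 and 2, apart from the exception where it is $\{0\}$, and $\mathcal R_i(\lambda)$ in Problem 3.

A *splitting* is a choice, for each unprescribed list $i$, of non-negative integers such that

$$
\nu_i=\nu_{i,0}+2(\nu_{i,1}+\dots+\nu_{i,c}).
$$

It determines a family of $n$ subspaces:

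- $\mathcal U_i(\lambda_{i,j})$ for each prescribed eigenvalue;
- $\nu_{i,0}$ copies of $\sum_{\mu\in\mathbb R_g}\mathcal U_i(\mu)$ for each unprescribed list $i$;
- $\nu_{i,k}$ copies each of $\mathcal U_i(z_k)$ and $\mathcal U_i(\bar z_k)$, for each unprescribed list $i$ and each $k=1,\dots,c$.

In Problem 3, a *shortening* replaces $\nu_1,\dots,\nu_p$ by smaller or equal numbers and increases $\nu_0$ so that the sum remains $n$. In case (B) it also replaces the prescribed lists by self-conjugate sublists of the new lengths.

**Theorem 3.** *Each of Problems 1B, 1C, 2B and 2C is solvable if and only if the family of some splitting satisfies (R). Each of Problems 3B and 3C is solvable if and only if this holds after some shortening.*

*Proof.* The members of the family are the spaces $\mathcal S(\Omega)$, where $\Omega$ is either $\bigcup_{\mu\in\mathbb R_g}\Omega_i(\mu)$ or some $\Omega_i(\lambda)$. The non-real values of $\lambda$ occur in conjugate pairs, so these sets are balanced, by the same choice as in Problem 3A. If (R) holds, Theorem 1 gives a feedback with modes in these sets, and such a feedback solves the problem.

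Conversely, take a solution. In Problem 3, shorten the data to the modes that are actually visible. For each unprescribed list $i$, let $\nu_{i,k}$ be the number of modes equal to $(i,z_k)$, which is also the number equal to $(i,\bar z_k)$. Each of the remaining $\nu_{i,0}$ modes labelled $i$ has an eigenvalue that is real or lies outside $\mathcal Z$. By (2), its vector in the basis of Lemma 4 belongs to $\sum_{\mu\in\mathbb R_g}\mathcal U_i(\mu)$. That basis therefore supplies one vector from each member of the family, which proves (R). ∎

Grouping the copies of each subspace gives the inequalities of [3, Section 7]. For Problem 3C, however, the statement in [3] splits the upper bounds themselves, with no shortening. That condition is sufficient by Theorem 3, but the following example shows that it is not necessary.

**Example 1.** In continuous time, take

$$
A=\begin{bmatrix}0&1\\-2&-2\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=[\,0\ \ 0\,],\qquad D=1,\qquad \nu_0=\nu_1=1 .
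$$

The zeros are $-1\pm\sqrt{-1}$, and Assumption 1 holds. The feedback $F=0$ hides both modes, so it solves Problem 3C. Without shortening, every splitting has $\nu_{0,0}=1$. But $\mathcal U_0(\mu)=\{0\}$ for every real $\mu$, so (R) fails. After shortening to $\nu_1=0$ and $\nu_0=2$, the splitting $\nu_{0,1}=1$ satisfies (R).

## Concluding remarks

Under Assumption 1 and for diagonalizable closed loops, all nine decoupling problems reduce to Theorem 1. Its proof selects a basis over $\mathbb C$ and then restores conjugate symmetry with the single parameter in (5). Geometric control theory enters afterwards, through Lemma 2, to identify the subspaces in the dimension conditions. As in [3], closed loops with Jordan chains are not treated.
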